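# Exact Learning of Bounded-Arity Linear Rules, Horn DL-Lite Ontologies and Mappings from Conjunctive Query Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of ontologies from data retrieval examples whose queries are arbitrary conjunctive queries (CQs). In this protocol, even a small fragment of DL-Lite is known not to be polynomially learnable if hypotheses must belong to the same fragment. We show that the obstacle is the hypothesis language. With existential rules over the given signature as hypotheses, and ontology predicates of bounded arity, the following can be learned in polynomial time: (i) any combination of linear existential rules, Horn DL-Lite inclusions with complex right-hand sides, and DL-safe rules of bounded width and arity; (ii) ontologies of the first two kinds, without repeated variables in body atoms, together with GLAV mappings of any size, provided that membership queries may use fresh unary predicates. Rule heads are arbitrary conjunctions, and the ontology may be recursive. In contrast, $\mathcal{EL}$ TBoxes cannot be learned with queries of polynomial total size by any algorithm whose hypotheses are rule sets of size polynomial in the target.

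## 1 Introduction

An ontology is often built by an engineer, who knows logic, and a domain expert, who can say what follows from a given set of data. Konev, Ozaki and Wolter [10] formalised this collaboration in Angluin's model of exact learning [1]. The engineer knows the vocabulary of the target ontology and can ask two kinds of questions:

- Does the query $q$ follow from the data $D$ and the target ontology?
- Is my hypothesis equivalent to the target? If not, on which $D$ and $q$ do they differ?

They studied this protocol for instance queries and named two directions for further work: arbitrary conjunctive queries, and the Horn extension of DL-Lite$^\exists_{\mathcal R}$. The first matters because CQs are the standard query language of ontology-based data access. They conjectured that CQs make DL-Lite$^\exists_{\mathcal R}$ hard to learn, and later proved that its fragment $\mathcal{ELH}_{\mathsf{rhs}}$ is not learnable with polynomially many queries of polynomial size [11]. To our knowledge, the positive results for recursive ontologies with complex right-hand sides all restrict the queries, at least to rooted CQs; see the overview in [13].

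The lower bound of [11] uses counterexamples such as "$\exists y\,M(y)$ follows from $A(a)$". To record this in DL-Lite, the engineer must name a path from $a$ to an instance of $M$, and the path is hard to find. The existential rule $A(x)\to\exists y\,M(y)$ records it directly. It is not evident that this helps, since the expert can go on returning fragments from unknown depths of an infinite canonical model.

We show that it does help, and for much more than DL-Lite. For predicates of bounded arity, we give a polynomial time learning algorithm for rule sets that combine

- linear existential rules [3] with arbitrary heads;
- *star rules*, which generalise the concept inclusions of Horn DL-Lite; and
- DL-safe rules [12] of bounded width, which may also have existential heads.

The hypotheses belong to the same class and use no auxiliary symbols. A variant learns an ontology together with GLAV mappings of unbounded size, that is, a specification for ontology-based data access [14]. The variant requires that ontology rules repeat no variable in a body atom, and its membership queries use fresh unary predicates. Both versions let the learner ask about databases that contain ontology facts. Neither contradicts [11], because a hypothesis for a DL-Lite target need not be a DL-Lite TBox. We also show that the hardness of $\mathcal{EL}$ does not disappear in this way, as long as hypotheses have size polynomial in the target.

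The algorithm cuts each counterexample into pieces such that *every* match of a piece lies in the head of a single rule application. This property is preserved when bodies are generalised and heads are glued together, so the pieces can be assembled into the target rules. The learner never has to decide whether its hypothesis entails a CQ, a problem that is NP-hard already for DL-Lite [8].

Several ingredients come from earlier work. Saturating, merging and decomposing right-hand sides was introduced by Konev, Lutz, Ozaki and Wolter [9]. They proved that DL-Lite$^\exists_{\mathcal R}$ and its Horn extension are learnable with polynomially many subsumption and equivalence queries. Generalising bodies by products and minimisation goes back to the learning of propositional Horn formulas [2], function-free Horn expressions [7] and GAV mappings [5], none of which have existential heads. Ten Cate and Dalmau [4] learn c-acyclic LAV mappings, which have existential heads but no recursion, from a different kind of example. Our lower bound adapts the construction of [10]. Detailed proofs are in the appendices.

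## 2 Preliminaries

A *signature* $\Sigma$ is a finite set of predicates of positive arity, divided into *ontology predicates* and *data predicates*. We speak of ontology atoms and data atoms accordingly. A *database* $D$ is a finite set of atoms over constants, and $\mathsf{dom}(D)$ is the set of these constants. For a set $S$ of atoms, $S[X]$ consists of the atoms of $S$ all of whose terms lie in $X$. A *homomorphism* is a map on terms that preserves atoms. A *CQ* is a finite set of atoms over constants and variables, read as its existential closure. A *match* of a CQ is a homomorphism that fixes constants.

A *rule* has the form $\beta\to\exists\bar z\,\psi$. Its *body* $\beta$ and *head* $\psi$ are non-empty finite sets of atoms over variables, and $\bar z$ lists the variables of $\psi$ that are not in $\beta$. A body variable is *shared* if it occurs in the head or in two body atoms. It is *grounded* if it occurs in a data atom of the body.

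- A *linear rule* uses only ontology predicates and has one body atom.
- A *star rule* uses only ontology predicates, some variable $x$ occurs in all its body atoms, and no other body variable is shared.
- In a *safe rule*, all shared variables are grounded, every body atom contains a grounded variable, and all variables in data atoms of the head are grounded. A *mapping* is a safe rule with only data atoms in the body and only ontology atoms in the head.

For a number $w$ we consider two classes of finite sets of linear, star and safe rules.

- In $\mathsf{BW}_w$, all predicates have arity at most $w$, and every safe rule has at most $w$ grounded variables.
- In $\mathsf{MAP}_w$, ontology predicates have arity at most $w$, all safe rules are mappings, and no linear or star rule repeats a variable within a body atom. Mappings and data predicates are otherwise unrestricted.

A *Horn DL-Lite TBox* consists of role inclusions and inclusions $B_1\sqcap\dots\sqcap B_n\sqsubseteq C$. Here $C$ is an $\mathcal{ELI}$ concept and each $B_i$ is a concept name, $\exists r.\top$ or $\exists r^-.\top$. These axioms are linear rules and star rules, respectively. Hence such TBoxes, and in particular all DL-Lite$^\exists_{\mathcal R}$ TBoxes, belong to both $\mathsf{BW}_2$ and $\mathsf{MAP}_2$.

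A *CQ example* is a pair $(D,q)$ of a database and a CQ whose constants occur in $D$. Thus the answer tuple has already been substituted into $q$. The example is *positive* for a rule set $\mathcal T$ if $(\mathcal T,D)\models q$. Replacing the body variables of a rule by constants turns the rule into an example, and we use this correspondence in both directions. It shows that two rule sets have the same positive examples exactly if they are logically equivalent.

The learner is given the signature $\Sigma$ of the target $\mathcal T$. A *membership query* asks whether an example is positive for $\mathcal T$. An *equivalence query* presents a hypothesis $\mathcal H$. Unless $\mathcal H$ is equivalent to $\mathcal T$, it returns a *counterexample*, which is positive for exactly one of the two. We assume that counterexamples are over $\Sigma$.¹

As in [10], a class is *polynomially exact learnable* if some deterministic algorithm identifies every target up to equivalence and, at every step, has used time polynomial in $|\mathcal T|$ and the size of the largest counterexample so far. Equivalence queries are *bounded* if $|\mathcal H|$ is polynomial in $|\mathcal T|$, and *positive* if $\mathcal T\models\mathcal H$. We call a rule *valid* if the target entails it.

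¹ If a positive counterexample mentions other predicates, the variables in these atoms can only be matched to constants. They can be instantiated one at a time by membership queries, after which the atoms can be deleted.

## 3 Polynomial Time Learnability

**Theorem 1.** *For every fixed $w$, the classes $\mathsf{BW}_w$ and $\mathsf{MAP}_w$ are polynomially exact learnable from CQ examples, with membership queries and positive bounded equivalence queries.*

1. *For $\mathsf{BW}_w$, all queries are over $\Sigma$ and all hypotheses belong to $\mathsf{BW}_w$.*
2. *For $\mathsf{MAP}_w$, membership queries also use fresh unary predicates. Hypotheses are sets of linear rules, star rules and mappings over $\Sigma$.*

We treat both classes together. Throughout, the degree of a polynomial may depend on $w$.

**Projections.** Let $\alpha$ be an ontology atom over variables; for $\mathsf{MAP}_w$ we require that it repeats no variable. For each non-empty list $\bar x$ of distinct variables of $\alpha$, we introduce an ontology predicate $p$ with the linear rules
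$$\alpha\to p(\bar x),\qquad p(\bar x)\to\exists\bar y\,\alpha,$$
where $\bar y$ lists the remaining variables. We write $\alpha|\bar x$ for $p(\bar x)$. Taking atoms up to renaming, this enlarges $\Sigma$ by a constant factor. A projection of an atom with a new predicate is equivalent to a projection of an old atom, so the notation $\alpha|\bar x$ extends to the enlarged signature.

We add these rules to $\mathcal T$. In the body of each star rule, we replace every atom by its projection to $x$. In the body of each safe rule, we replace every ontology atom by its projection to its grounded variables. Now star bodies consist of unary atoms on one variable, and all variables of safe bodies are grounded.

To *unfold* $p(\bar t)$ is to replace it by the corresponding instance of $\alpha$, with fresh variables for $\bar y$, or fresh constants in a database. Unfolding preserves entailment and translates membership queries and hypotheses back to the original signature. From now on, $\Sigma$ and $\mathcal T$ denote the enlarged signature and rule set.

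**The chase.** We use the oblivious chase $U(D)$ of $D$ with $\mathcal T$. An *application* $a$ consists of a rule and a homomorphism from its body to the atoms generated so far. The image of the body is the *trigger* of $a$. Every application is performed once, in some fair order. It adds the head, with a set $Z_a$ of fresh *nulls* for the existential variables. Constants have *rank* $0$. The rank of the nulls in $Z_a$ is one more than the largest rank in the trigger of $a$. We use three facts.

- **(F1)** $U(D)$ is a model of $\mathcal T$, and $(\mathcal T,D)\models q$ iff $q$ has a match in $U(D)$ (see [3, 6]).
- **(F2)** Every homomorphism $D\to D'$ extends to a homomorphism $U(D)\to U(D')$ that preserves rank.
- **(F3)** Data atoms contain no nulls. Hence triggers of safe rules contain only constants.

For (F2), map the nulls of each application to those of its image. Fact (F3) follows by induction from the definition of safe rules.

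Let $D^*=U(D)[\mathsf{dom}(D)]$, and call $D$ *closed* if $D=D^*$. The database $D^*$ can be computed with polynomially many membership queries. By (F2), closedness is preserved by intersections, by direct products, and by deleting all atoms that contain a given constant. For $\mathsf{MAP}_w$ it is also preserved by deleting a data atom.

The *parts* of a database $B$ are the following sets:

- each single ontology atom;
- for each constant, the set of unary ontology atoms on it;
- for $\mathsf{BW}_w$, the restriction of $B$ to the constants that occur in data atoms; for $\mathsf{MAP}_w$, the set of data atoms.

An entailed rule whose body is a part unfolds to a linear, star or safe rule, respectively.

**Facts about constants.** The first component of the learner derives $D^*$ from $D$. It builds on the following result.

**Theorem 2 ([2]).** *Propositional Horn formulas can be learned in time polynomial in the numbers of variables and clauses. The algorithm uses membership queries on truth assignments and equivalence queries with Horn hypotheses.*

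**Lemma 1.** *There is a procedure* Ground *that maintains a set $\mathcal H_0$ of valid rules without existential variables, with the following properties.*

1. *$|\mathcal H_0|$ is polynomial in $|\mathcal T|$. The bodies are parts, and for $\mathsf{BW}_w$ they have at most $w$ variables.*
2. *Given $D$, the procedure runs in time polynomial in $|D|$ and $|\mathcal T|$. Either it makes an update, or $\mathcal H_0$ is unchanged and $(\mathcal H_0,D)\models D^*$.*
3. *Over any sequence of calls, the number of updates is polynomial in $|\mathcal T|$.*

**Decomposing counterexamples.** A *clause* is a positive example $(B,P)$ in which $B$ is closed, $P$ is non-empty, and every atom of $P$ contains a variable. We also read it as the valid rule $B\to P$. Two variables are *adjacent* if they occur in a common atom of $P$. The clause is *shallow* if its variables form a connected graph and every match of $P$ in $U(B)$ sends all of them to nulls of one rank.

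The procedure Decompose receives a positive example $(B,q)$ with $B$ closed. It deletes the variable-free atoms of $q$, which are in $B$. It then applies the following operations exhaustively, giving priority to earlier ones. An operation is applied only if membership queries confirm that the resulting examples are positive. Examples with an empty query are discarded.

- **(Identify)** Replace a variable of $P$ by another variable of $P$ or by a constant of $B$, and delete the variable-free atoms.
- **(Saturate)** Add a new ontology atom over the constants of $B$ and the variables of $P$ that contains a variable.
- **(Split)** If $P$ is not connected, replace $(B,P)$ by one clause for each component.
- **(Cut)** Choose a set $X$ of at most $w$ constants of $B$ and variables of $P$, including at least one variable. Choose a connected component $K$ of the variables outside $X$. Let $P_K$ be the set of atoms that contain a variable of $K$. If all their terms lie in $K\cup X$, replace $(B,P)$ by
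$$(B,\;P\setminus P_K)\quad\text{and}\quad((B\cup P)[X],\;P_K).$$
In the second clause, the variables of $X$ become constants.

For an example, let $\mathcal T$ consist of
$$A(x)\to\exists y,z\,\big(r(x,y)\wedge s(y,z)\wedge C(z)\big),\qquad C(x)\to\exists y\,\big(r(x,y)\wedge M(y)\big).$$
Take $D=\{A(a)\}$ and $q=\{C(u),r(u,v),r(u,v'),M(v')\}$, and decompose $(D^*,q)$. First $v$ and $v'$ are identified. Then a cut at $X=\{u\}$ yields, apart from projection atoms,
$$A(a)\to\exists u\,C(u)\quad\text{and}\quad C(u)\to\exists v\,\big(r(u,v)\wedge M(v)\big).$$
The first clause is a fragment of the first target rule, although it does not say how $u$ is connected to $a$.

**Lemma 2.** Decompose *runs in polynomial time. It returns shallow clauses that, together with $B$, entail $q$.*

Shallow clauses are fragments of a small set of rules. Let $\gamma$ be a valid rule with body $\beta$ and head $\eta$. A *witness* for $(B,P)$ is a triple $(\gamma,g,h)$ such that

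- $g:\beta\to B$ is a homomorphism, which for $\mathsf{BW}_w$ is injective;
- $h$ maps the variables of $P$ to existential variables of $\gamma$; and
- $h(P)\subseteq g(\eta)$, where $h$ fixes constants and $g$ fixes existential variables.

**Lemma 3.** *There is a set $\Gamma$ of valid rules, of total size polynomial in $|\mathcal T|$, such that every shallow clause has a witness with $\gamma\in\Gamma$. Every homomorphic image of the body of such a rule in a database lies within a part. For $\mathsf{BW}_w$, these bodies have at most $w$ variables.*

We call the rules in $\Gamma$ *generators*, and from now on all witnesses use generators. The learner does not know $\Gamma$.

**Merging clauses.** Each clause now carries a distinguished *base variable* $y$. We say that $(B',P',y')$ *subsumes* $(B,P,y)$ if there are a homomorphism $f:B'\to B$ and a map $k$ from the variables of $P$ to those of $P'$ with
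$$k(y)=y'\quad\text{and}\quad k(P)\subseteq f(P').$$
For $\mathsf{BW}_w$ we require $f$ to be injective. Subsumption is transitive, and the first clause entails the second. A witness $(\gamma,g,h)$ for the first *induces* the witness $(\gamma,f\circ g,h\circ k)$ for the second. The first clause is a *copy* of the second if $f$ and $k$ are bijections, $f(B')=B$ and $k(P)=f(P')$.

The procedure Reduce performs the following steps for as long as the example stays positive:

- identify two variables of $P$;
- delete from $B$ all atoms containing some constant that does not occur in $P$;
- for $\mathsf{MAP}_w$, delete a data atom of $B$.

A clause is *reduced* if no step applies.

**Lemma 4.** *Applied to a shallow clause,* Reduce *returns a shallow clause that subsumes it. In every witness of a reduced clause, $g$ is onto $\mathsf{dom}(B)$ and $h$ is injective. Reduced shallow clauses have size polynomial in $|\mathcal T|$.*

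The procedure Merge receives reduced shallow clauses $(B_1,P_1,y)$ and $(B_2,P_2,y)$, renamed so that $y$ is their only common variable.

For $\mathsf{BW}_w$, it tries each of the at most $w!$ bijections between $\mathsf{dom}(B_1)$ and $\mathsf{dom}(B_2)$ and identifies the constants accordingly. It returns $(B_1\cap B_2,\,P_1\cup P_2,\,y)$ if this example is positive.

For $\mathsf{MAP}_w$, let $B=B_1\times B_2$. For each constant $b$ of $B_j$, let $F_{j,b}$ be a fresh unary predicate, asserted of those constants of $B$ whose $j$-th component is $b$. Form a CQ from $P_1\cup P_2$ by replacing each *occurrence* of a constant $b$ in $P_j$ by a fresh variable $u$ and adding $F_{j,b}(u)$. If this example is positive, replace the fresh variables one at a time by constants that keep it positive. Then delete the atoms with fresh predicates and return the result.

In all other cases Merge fails.

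**Lemma 5.** *If* Merge *succeeds, it returns a shallow clause that subsumes both inputs. It succeeds whenever the inputs have witnesses $(\gamma,g_1,h_1)$ and $(\gamma,g_2,h_2)$ with $h_1(y)=h_2(y)$.*

**The learning algorithm.** Algorithm 1 keeps a list $L$ of reduced shallow clauses. For each entry $(B,P,y)$, membership queries find a part $B_0$ of $B$ with $(\mathcal T,B_0)\models P$. Such a part exists by Lemma 3. The hypothesis $\mathcal H$ consists of the unfoldings of these rules $B_0\to P$ and of the rules in $\mathcal H_0$.

**Algorithm 1** Learning from CQ examples

```
1  L := empty list
2  while the equivalence query for H returns a counterexample (D, q) do
3      Ground(D)
4      for each clause c returned by Decompose(D*, q) do
5          choose any base variable of c;  c := Reduce(c)
6          if Merge(e, c) succeeds for some entry e of L then
7              e' := Reduce(Merge(e, c))
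8              if e' is not a copy of e then replace e by e'
9          else append c to L
10 return H
```

**Lemma 6.** *The number of times that $L$ changes is polynomial in $|\mathcal T|$.*

*Proof of Theorem 1.* All rules of $\mathcal H$ are valid, so all counterexamples are positive. By Lemmas 1, 3, 4 and 6, the hypotheses have polynomial size and the stated form, and each round takes polynomial time.

Suppose that in some round Ground makes no update and $L$ does not change. Then $\mathcal H_0$ derives $D^*$ from $D$. By Lemmas 4 and 5, every clause returned by Decompose is subsumed by an entry of $L$. Lemma 2 now gives $(\mathcal H,D)\models q$, so $(D,q)$ was not a counterexample. Hence every round causes an update or changes $L$. By Lemmas 1 and 6 there are polynomially many rounds. ❑

If there are no data predicates, there are no safe rules, and we obtain:

**Corollary 1.** *Sets of linear rules over predicates of bounded arity, and Horn DL-Lite TBoxes, are polynomially exact learnable from CQ examples with linear and star rules as hypotheses.*

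## 4 Limits of Polynomial Time Learnability

The lower bound for CQs in [11] concerns a fragment of $\mathcal{ELH}$ that is covered by Corollary 1. It therefore leaves open whether rules as hypotheses also make general $\mathcal{EL}$ TBoxes learnable. With bounded equivalence queries they do not. As in [10], we hide one secret in a path and a second in a conjunction. The argument must now withstand arbitrary CQs and arbitrary rules.

We use concept names $A_i^b$ and $E_i^b$ for $1\le i\le n$ and $b\in\{0,1\}$, further concept names $N,V,Z$, and role names $r_0,r_1,t_1,\dots,t_n,u$. Let $\mathcal T_0$ consist of
$$A_i^b\sqsubseteq\exists t_i.N\sqcap\exists u.V,\qquad N\sqsubseteq\exists r_0.N\sqcap\exists r_1.N,\qquad E_i^0\sqcap E_i^1\sqsubseteq V,$$
$$V\sqsubseteq Y,\qquad V\sqsubseteq\exists s.V,\qquad \exists s'.V\sqsubseteq V,$$
for all $i$ and $b$, all concept names $Y$, all role names $s$ and all role names $s'\ne u$. For $\sigma,p,c\in\{0,1\}^n$ put
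$$F_{\sigma,p}=\exists r_{\sigma_1}\cdots\exists r_{\sigma_n}.(E_1^{p_1}\sqcap\dots\sqcap E_n^{p_n}),\qquad C_c=A_1^{c_1}\sqcap\dots\sqcap A_n^{c_n}.$$
The target $\mathcal T_{\sigma,p}$ extends $\mathcal T_0$ by
$$A_i^b\sqsubseteq\exists t_i.F_{\sigma,p}\ \text{ for all }i,b,\qquad \exists t_1.F_{\sigma,p}\sqcap\dots\sqcap\exists t_n.F_{\sigma,p}\sqsubseteq Z.$$
These $4^n$ TBoxes have size polynomial in $n$. They are pairwise inequivalent, since only $\mathcal T_{\sigma,p}$ entails $A_1^0\sqsubseteq\exists t_1.F_{\sigma,p}$. All of them entail
$$\mathcal G=\mathcal T_0\cup\{C_c\sqsubseteq Z\mid c\in\{0,1\}^n\}.$$

**Lemma 7.** *For every CQ example $(D,q)$, over any predicates, at most $(|D|+|q|)\,2^n$ of the targets classify it differently from $\mathcal G$.*

**Lemma 8.** *Every finite set of rules equivalent to $\mathcal G$ has at least $2^n$ head atoms in total.*

An oracle can therefore answer as if the target were $\mathcal G$. No small hypothesis is equivalent to $\mathcal G$, and each answer excludes only a tiny fraction of the targets.

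**Theorem 3.** *No algorithm learns $\mathcal{EL}$ TBoxes from CQ examples with queries of polynomial total size and bounded equivalence queries. This holds even if hypotheses are arbitrary sets of rules over the signature of the target and membership queries may use fresh predicates.*

## 5 Future Work

Our rules contain no disjointness constraints. With such constraints, a membership query on an inconsistent database reveals nothing about individual facts, and Ground would have to be redesigned. We also leave open whether mappings and ontology can be learned together when the expert accepts only databases over the data predicates. Finally, we do not know whether the fresh predicates used for $\mathsf{MAP}_w$ are necessary.

## Bibliography

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

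[3] A. Calì, G. Gottlob, and T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semantics*, 14:57–83, 2012.

[4] B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*, 2021.

[5] B. ten Cate, V. Dalmau, and P. G. Kolaitis. Learning schema mappings. *ACM Trans. Database Syst.*, 38(4), 2013.

[6] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: Semantics and query answering. *Theor. Comput. Sci.*, 336(1):89–124, 2005.

[7] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37:241–275, 1999.

[8] S. Kikot, R. Kontchakov, and M. Zakharyaschev. On (in)tractability of OBDA with OWL 2 QL. In *Description Logics*, 2011.

[9] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *J. Mach. Learn. Res.*, 18, 2018.

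[10] B. Konev, A. Ozaki, and F. Wolter. Exact learning description logic ontologies from data retrieval examples. In *Description Logics*, 2015.

[11] B. Konev, A. Ozaki, and F. Wolter. A model for learning description logic ontologies based on exact learning. In *AAAI*, 2016.

[12] B. Motik, U. Sattler, and R. Studer. Query answering for OWL-DL with rules. *J. Web Semantics*, 3(1):41–60, 2005.

[13] A. Ozaki, C. Persia, and A. Mazzullo. Learning query inseparable $\mathcal{ELH}$ ontologies. In *AAAI*, 2020.

[14] A. Poggi, D. Lembo, D. Calvanese, G. De Giacomo, M. Lenzerini, and R. Rosati. Linking data to ontologies. *J. Data Semantics*, 10:133–173, 2008.

## A The Structure of the Chase

Let $a$ be an application in $U(D)$, and let $N_a$ be the instance of the head that it adds. Let $W_a$ be the least set that contains $Z_a$ and contains $Z_b$ whenever the trigger of an application $b$ contains an element of $W_a$. We call such an application $b$ a *descendant* of $a$. This relation is transitive, and descendants of $a$ are performed after $a$.

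**Lemma 9.** *Every descendant of $a$ applies a linear or star rule, and each atom of its trigger contains an element of $W_a$. An atom that contains an element of $W_a$ can only be generated by $a$ or by a descendant of $a$.*

*Proof.* By (F3), a trigger with a null belongs to a linear or star rule. It is thus a single atom or a set of unary atoms on one term. An application that generates an atom with an element of $W_a$ either creates that element or has it in its trigger. ❑

We define the *form* of an application as follows. For $\mathsf{MAP}_w$ it is the rule applied. For $\mathsf{BW}_w$ it is that rule with those body variables identified that have the same image. There are polynomially many forms, because in $\mathsf{BW}_w$ every body has at most $w$ variables.

If $a$ has form $\beta\to\exists\bar z\,\psi$, let $g_a$ map $\beta$ to the trigger and $\bar z$ to $Z_a$. For $\mathsf{BW}_w$ this map is injective. Regard $\psi$ as a database, and let $\psi^+$ be the set of atoms of $\psi^*$ that contain a variable of $\bar z$. The set $\psi^+$ has polynomial size and follows from $\psi$ under $\mathcal T$.

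**Lemma 10.** *Let $a$ have form $\beta\to\exists\bar z\,\psi$.*

1. *Every atom of $U(D)$ that contains an element of $Z_a$ and none of $W_a\setminus Z_a$ belongs to $g_a(\psi^+)$.*
2. *If the form of a descendant of $a$ has head $\psi_1$, then $\psi$ entails under $\mathcal T$ the existential closure of $\psi_1$.*

*Proof.* We replay the descendants of $a$ in $U(\psi)$, in the order of the chase. Along the way we extend $g_a$, restricted to the variables of $\psi$, to a map $\pi$ with three properties:

- $\pi$ maps the atoms constructed so far onto the union of $N_a$ and the sets $N_b$ treated so far;
- each element of $W_a$ has at most one preimage;
- for $\mathsf{BW}_w$, the map $\pi$ is injective.

Let $b$ be the next descendant. By Lemma 9, the atoms of its trigger have preimages. If $b$ applies a star rule, these are unary atoms on a single term, since the term of the trigger lies in $W_a$. If $b$ applies a linear rule, the body also maps to the preimage of the trigger. For $\mathsf{MAP}_w$ this holds because the body repeats no variable, and for $\mathsf{BW}_w$ because $\pi$ is injective.

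We thus obtain an application $b'$ in $U(\psi)$ that has the same form as $b$ and is mapped to $b$ by $\pi$. As $b'$ determines $b$, it has not been used before. Let $\pi$ map $Z_{b'}$ bijectively to $Z_b$. The three properties are preserved.

An atom as in Point 1 has a preimage by Lemma 9. This preimage contains a variable of $\bar z$ and no null created in the replay, so it lies in $\psi^+$. Point 2 holds because the replay adds an instance of $\psi_1$ to $U(\psi)$. ❑

We use Point 1 as follows. Let $m$ be a match of $P$ in $U(B)$ that sends all variables to nulls. Let $a$ be the last application that creates a null in the image of $m$, and put $K_0=m^{-1}(Z_a)$. The image of $m$ contains no element of $W_a\setminus Z_a$. Hence:

$(\ast)$ *If an atom of $P$ contains a variable of $K_0$, its image lies in $g_a(\psi^+)$. Each of its terms outside $K_0$ is mapped to a term of the trigger of $a$.*

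**Proof of Lemma 3.** For each form $\beta\to\exists\bar z\,\psi$ with $\psi^+\neq\emptyset$, let $\Gamma$ contain the following rules with head $\psi^+$. In each, the variables that are not in the body are existential.

1. The rule with body $\beta$.
2. If the form is linear, the rules with bodies $\beta|\bar x$.
3. The valid rules whose body is the body of any form, with its variables renamed apart from $\psi^+$.

These rules are valid, their total size is polynomial, and their bodies are as claimed.

Let $(B,P)$ be shallow, and take $m$, $a$ and $K_0$ as above. The terms in the trigger of $a$ have smaller rank than the nulls in $Z_a$. By $(\ast)$ and shallowness, no variable outside $K_0$ is adjacent to $K_0$. As $P$ is connected, $K_0$ contains all its variables.

Let $h$ send a variable $v$ to the $z\in\bar z$ with $g_a(z)=m(v)$. By $(\ast)$, every atom of $h(P)$ arises from an atom of $\psi^+$ by applying $g_a$ to its body variables, all of which are sent to constants. We distinguish three cases.

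- *The trigger contains only constants.* It lies in $B$, since $B$ is closed. The generator of type 1 gives a witness.
- *The trigger contains both constants and nulls.* Then $a$ applies a linear rule. Let $\bar x$ be the body variables sent to constants. The atom $g_a(\beta|\bar x)$ lies in $B^*=B$, so the generator of type 2 gives a witness.
- *The trigger contains only nulls.* Then $h(P)\subseteq\psi^+$. Pass repeatedly to an application that created a null of the current trigger. We reach an application $a_0$ whose trigger contains only constants and of which $a$ is a descendant. By Lemma 10(2), the body of the form of $a_0$ entails the existential closure of $\psi^+$. This is a generator of type 3, and $g_{a_0}$ and $h$ complete the witness.

For $\mathsf{BW}_w$, the homomorphism used is injective in all three cases. ❑

The next lemma describes the facts about constants.

**Lemma 11.** *There is a set $\Pi=\Pi_{\mathsf{lin}}\cup\Pi_{\mathsf{star}}\cup\Pi_{\mathsf{safe}}$ of valid rules, of total size polynomial in $|\mathcal T|$, each with one head atom and no existential variable. Their bodies are, respectively, single ontology atoms, bodies of star rules of $\mathcal T$, and bodies of safe rules of $\mathcal T$ with some variables identified.*

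*Every $\alpha\in D^*\setminus D$ is the image of the head of a rule in $\Pi$ under a map that is injective on the head variables. This map sends the body to atoms of $D^*$ that precede $\alpha$ in the chase, and into $D$ if the rule is in $\Pi_{\mathsf{lin}}$. In particular, $D^*$ is the closure of $D$ under $\Pi$.*

*Proof.* Let $\Pi_{\mathsf{lin}}$ contain all valid rules $\delta\to\alpha$ with $\delta$ an ontology atom and $\alpha$ an atom over its variables. Next consider a star or safe rule with body $\beta$, one of its head atoms $\delta$, and an identification $\theta$ of non-existential variables of $\delta$. Include $\beta\theta\to\alpha$ for every $\alpha\in\{\delta\theta\}^*$ without existential variables. All head atoms have arity at most $w$, so $\Pi$ has polynomial size.

Given $\alpha\in D^*\setminus D$, trace it back through the chase. As long as the current atom was first generated by a linear rule, pass to the trigger. Every atom on this trace contains all constants of $\alpha$ and, read as a database, entails $\alpha$.

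If the trace ends in $D$, a rule of $\Pi_{\mathsf{lin}}$ is as required. Otherwise it ends in an instance of a head atom $\delta$ of a star or safe application. The trigger of this application contains only constants. For a safe rule this is (F3). For a star rule, the only term of the trigger must be the constant of $\alpha$. Let $\theta$ be the identification that the application makes on the variables of $\delta$. The corresponding rule of $\Pi$ is as required. ❑

## B Proofs for Facts about Constants

**Proof of Lemma 1.** The procedure builds a set $E$ with $D\subseteq E\subseteq D^*$, starting from $E=D$. For $\mathsf{MAP}_w$ it runs Step 1 and then Step 2. For $\mathsf{BW}_w$ it runs only Step 2.

*Step 1: mappings.* A *pointed database* $J$ consists of data atoms and a tuple $\bar a$ of $k\le w$ distinct constants. Homomorphisms of pointed databases preserve the tuple. The product of two pointed databases with the same $k$ carries the tuple of pairs.

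Consider ontology atoms whose set of variables is exactly $\{x_1,\dots,x_k\}$. Let $t(J)$ be the set of those that belong to $J^*$ when $\bar x$ is replaced by $\bar a$. If $J$ maps to $J'$, then $t(J)\subseteq t(J')$. A set $G$ of such atoms is *saturated* if it contains every such atom that it entails under $\mathcal T$. Both $t(J)$ and saturations can be computed by membership queries. To *minimise* $J$ for $G$ is to delete atoms for as long as $t(J)\not\subseteq G$.

*Claim.* Let $G$ be saturated and let $J$ be minimised for $G$. Then some rule of $\Pi_{\mathsf{safe}}$, with its head variables named $x_1,\dots,x_k$, has its head outside $G$. Moreover, its body, pointed by $\bar x$, maps onto all atoms of $J$.

To see this, take the earliest atom in the chase of $J$ that contributes to $t(J)\setminus G$, and apply Lemma 11. The rule is not in $\Pi_{\mathsf{lin}}$, as $J$ has no ontology atoms. If it were in $\Pi_{\mathsf{star}}$, then $k=1$ and the image of its body would consist of earlier atoms on the same constant. These lie in $G$, and so would the head. Hence the rule is in $\Pi_{\mathsf{safe}}$. The image of its body already yields an atom outside $G$, so by minimality it is all of $J$. This proves the claim.

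We call such a rule, with its naming of variables, a *reason* for $J$. There are at most $w!\,|\Pi|$ reasons. The claim also shows that minimised databases have size polynomial in $|\mathcal T|$.

The procedure keeps a list $J_1,J_2,\dots$ of pointed databases, and $\mathcal H_0$ contains the rules $J_i\to t(J_i)$. It runs Algorithm 2 for every pointed database $S$ consisting of the data atoms of $D$ and a tuple of at most $w$ distinct constants.

**Algorithm 2** Learning the facts produced by mappings

```
1  G := ∅
2  while t(S) ⊄ G do
3      J := S minimised for G
4      for each entry J_i with the same tuple length do
5          if t(J × J_i) ⊄ G then J := J × J_i minimised for G
6      if none of the homomorphisms J → J_i obtained is an isomorphism
7          then append J to the list                       (an update)
8      add t(J), instantiated with the tuple of S, to E
9      G := saturation of G ∪ t(J)
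```

The homomorphisms in Line 6 are compositions of inclusions and projections, one for each successful test in Line 5. In the same way $J$ maps to $S$. Hence the atoms added in Line 8 follow from $D$ by the rule of an entry isomorphic to $J$. Each iteration enlarges $G$, so there are polynomially many. Afterwards, the ontology atoms of $E$ entail all consequences of $\Pi_{\mathsf{safe}}$ on $D$.

It remains to bound the length of the list. For each entry $J_i$, let $G_i$ be the value of $G$ when it was appended, and fix a reason. Suppose that $J_i$ and $J_j$, with $i<j$, have the same reason. Its body maps to $J_i$ and to every intermediate value of $J$ in the computation of $J_j$. Its head is not in $G_j$. So the test for $J_i$ succeeded and gave a homomorphism $f:J_j\to J_i$.

The head of the reason lies in $t(f(J_j))$ but not in $G_i$. By minimality of $J_i$, we have $f(J_j)=J_i$. Since $f$ is not an isomorphism, $J_j$ has more constants than $J_i$. Thus each reason is shared by at most $|\mathcal T|$ entries, and the list has polynomial length.

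*Step 2: rules with few variables.* Let $\Omega$ be the set of atoms over $w$ fixed constants. For $\mathsf{MAP}_w$ we include only ontology atoms. By Lemma 11, the closed subsets of $\Omega$ are the models of a Horn formula over $\Omega$ of polynomial size, namely the instances of $\Pi$ within $\Omega$.

We run the algorithm of Theorem 2 on this formula. We answer its membership queries by computing closures, and keep it suspended at an equivalence query with hypothesis $\Phi$. If a clause of $\Phi$ with body $S$ is not implied by the Horn formula, we return $S^*$ as a counterexample. So we may assume that all clauses of $\Phi$ are valid.

For each clause of $\Phi$ with body $S$, we compute $S^*$ by repeatedly adding the closure $S_0^*$ of a part $S_0$ of the current set. By Lemma 11 this reaches $S^*$. We put the rules $S_0\to S_0^*$ used here into $\mathcal H_0$. They entail $\Phi$.

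For a set $X$ of at most $w$ constants, let $E_X$ be $E[X]$, restricted to ontology atoms in the case of $\mathsf{MAP}_w$. After renaming, $E_X\subseteq\Omega$. While some $E_X$ is not closed, we do the following.

- If $E_X$ is a model of $\Phi$, we return it as a counterexample and recompute $\mathcal H_0$. This is an update.
- Otherwise, we add to $E$ the head of a clause of $\Phi$ that $E_X$ violates.

By Theorem 2, the total number of these updates over all calls is polynomial in $|\mathcal T|$. In each call, at most $|D^*|$ atoms are added.

At the end, $E$ is closed under $\Pi$. For $\mathsf{BW}_w$ this holds because all bodies in $\Pi$ have at most $w$ variables. For $\mathsf{MAP}_w$, the ontology atoms of $E$ are closed under $\Pi_{\mathsf{lin}}\cup\Pi_{\mathsf{star}}$, so they form a closed database. By Step 1 they then contain the consequences of $\Pi_{\mathsf{safe}}$. Hence $E=D^*$. If no update was made, every atom was added by rules of the unchanged set $\mathcal H_0$. ❑

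## C Proofs for Decomposing and Merging Clauses

**Proof of Lemma 2.** Suppose that neither Identify nor Saturate applies to $(B,P)$. Then every match $m$ of $P$ in $U(B)$ has two properties:

(i) $m$ is injective and sends all variables to nulls.

(ii) Every atom of $U(B)$ over the constants of $B$ and the images of the variables is the image of an atom of $B\cup P$.

For (ii) we use that $B$ is closed and that atoms with nulls are ontology atoms. By (ii) and (F1), each set $(B\cup P)[X]$ is closed as a database. So Cut produces clauses.

*Soundness.* Each operation replaces a clause by clauses that entail it. This is clear except for Cut. There the first new clause supplies $P\setminus P_K$. The body of the second is contained in $B\cup(P\setminus P_K)$, so the second supplies $P_K$.

*Running time.* Sum $2v-1$ over all current clauses, where $v$ is the number of variables of the clause. Identify, Split and Cut each decrease this sum, so they are applied at most $2|q|$ times in total. Between two such steps, Saturate can add only polynomially many atoms. Each operation has polynomially many candidates.

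*Shallowness.* Let no operation apply to $(B,P)$. Then $P$ is connected. Take any match $m$, with $a$ and $K_0$ as in $(\ast)$, and let $\beta\to\exists\bar z\,\psi$ be the form of $a$. Let $X$ be the set of constants and variables that $m$ sends to terms of the trigger of $a$.

If $X$ contains no variable, then $(\ast)$ and connectedness show that $K_0$ contains all variables. They are then sent to nulls of one rank, as required.

Suppose that $X$ contains a variable. Then the trigger contains a null, so $a$ applies a linear or star rule, and $|X|\le w$ by (i). By $(\ast)$, the set $K_0$ is a union of components of the variables outside $X$. Let $K$ be one of them. All terms of $P_K$ lie in $K\cup X$.

Let $\bar x$ be the body variables that $g_a$ sends into $m(X)$. Put $\beta'=\beta|\bar x$ if the rule is linear, and $\beta'=\beta$ if it is a star rule. The atoms $g_a(\beta')$ lie in $U(B)[m(X)]$. By (i) and (ii), $m^{-1}\circ g_a$ maps $\beta'$ into $(B\cup P)[X]$.

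The rule with body $\beta'$ and head $\psi^+$ is valid. By $(\ast)$, every atom of $m(P_K)$ is the image under $g_a$ of an atom of $\psi^+$ over $\bar x$ and $\bar z$. Hence $(B\cup P)[X]$ entails $P_K$, and Cut applies. This is a contradiction. ❑

**Proof of Lemma 4.** Each step keeps the body closed and the variables connected. The result subsumes the input, with $f$ an inclusion and $k$ a quotient map. By (F2), every match of the result yields a match of the input with the same ranks. So the result is shallow.

Let $(\gamma,g,h)$ be a witness of a reduced clause, and let $\beta$ be the body of $\gamma$. Two variables with the same image under $h$ could be identified. A constant outside the image of $g$ does not occur in $P$ and could be deleted. For $\mathsf{MAP}_w$, a data atom outside $g(\beta)$ could be deleted as well. So $h$ is injective, $g$ is onto, and for $\mathsf{MAP}_w$ all data atoms lie in $g(\beta)$.

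A reduced shallow clause has a witness by Lemma 3. It therefore has polynomially many constants and variables, and for $\mathsf{MAP}_w$ polynomially many data atoms. All other atoms have arity at most $w$, which gives the bound on its size. ❑

**Proof of Lemma 5.** Let Merge return $(B,P,y)$. The database $B$ is an intersection or a product of closed databases, so it is closed. Let $f_j:B\to B_j$ be the inclusion or the projection. By construction $P_j\subseteq f_j(P)$, so the result subsumes both inputs. It is connected, because $P_1$ and $P_2$ are connected and share $y$.

Let $m$ be a match of $P$ in $U(B)$. Composing $m$ with the extension of $f_j$ from (F2) gives a match of $P_j$ in $U(B_j)$. That extension preserves rank, and $(B_j,P_j)$ is shallow. Hence $m$ sends all variables of $P_j$ to nulls of the same rank as $m(y)$. This holds for $j=1,2$, so the result is shallow.

Now assume that there are witnesses as in the statement, and let $\gamma$ have body $\beta$ and head $\eta$.

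For $\mathsf{BW}_w$, both $g_j$ are bijections by Lemma 4. Identify the constants by $g_2\circ g_1^{-1}$, so that $g_1=g_2=g$. Then $g(\beta)\subseteq B_1\cap B_2$, and $h_1\cup h_2$ maps $P_1\cup P_2$ into $g(\eta)$. As $\gamma$ is valid, the example is positive.

For $\mathsf{MAP}_w$, the map $g=(g_1,g_2)$ sends $\beta$ into $B_1\times B_2$. As $\gamma$ is valid, $g$ extends to a homomorphism from $\eta$ to $U(B_1\times B_2)$. Send each variable $v$ of $P_j$ to $g(h_j(v))$; this is consistent at $y$. For each atom $\alpha$ of $P_j$, choose $\delta\in\eta$ with $g_j(\delta)=h_j(\alpha)$. If $\alpha$ has the constant $b$ at some position, then $\delta$ has a body variable $x$ with $g_j(x)=b$ there. Send the fresh variable for that occurrence to $g(x)$, which satisfies $F_{j,b}$. This is a match of the CQ built by Merge. ❑

**Proof of Lemma 6.** By Lemmas 4 and 5, each entry is reduced and shallow, and it subsumes all its earlier versions. Let $N$ be a polynomial in $|\mathcal T|$ that bounds the size of $\Gamma$ and the size of every reduced shallow clause.

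*Number of entries.* At any moment, fix a witness $(\gamma,g,h)$ for each entry, and label the entry by $(\gamma,h(y))$. Induced witnesses have the same label. Suppose that two entries have the same label, and consider the moment when the later one was appended. The versions of both entries at that moment have witnesses with this label. By Lemma 5, Merge would have succeeded, which is a contradiction. So there are at most $N$ entries.

*Number of replacements.* Let $(B_i,P_i,y_i)$, for $i=0,\dots,\ell$, be the successive versions of one entry. A witness for the last version induces witnesses $(\gamma,g_i,h_i)$ for all of them. They satisfy
$$g_i=f_i\circ g_{i+1},\qquad h_i=h_{i+1}\circ k_i,$$
where $f_i$ and $k_i$ are the maps by which version $i+1$ subsumes version $i$. By Lemma 4, $g_i$ is onto and $h_i$ is injective. Hence $f_i$ is onto and $k_i$ is injective. The numbers of constants and of variables therefore never decrease, and their sum increases at most $N$ times.

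While the sum is constant, $f_i$ and $k_i$ are bijections. After renaming, $B_{i+1}\subseteq B_i$ and $P_i\subseteq P_{i+1}$. One of these inclusions is strict, since the new version is not a copy. This can happen at most $2N$ times in a row. So an entry has at most $(N+1)(2N+1)$ versions. ❑

## D Proofs for Limits of Polynomial Time Learnability

**Proof of Lemma 7.** Since $\mathcal T_{\sigma,p}\models\mathcal G$, it suffices to show that $(\mathcal T_{\sigma,p},D)\models q$ implies $(\mathcal G,D)\models q$, unless $p$ or $\sigma$ is exceptional in the following sense.

Call $p$ *exceptional* if, for some constant, the names $E_i^b$ asserted of it in $D$ are exactly $E_1^{p_1},\dots,E_n^{p_n}$. There are at most $|D|$ such $p$.

A *walk* in $q$ traverses binary atoms forwards or backwards. Its *excess* is the number of backward steps minus the number of forward steps. For each variable $y$, fix a shortest walk from $y$ with excess $n$, if one exists. Call $\sigma$ *exceptional* if, for one of these walks and all $1\le k\le n$, the step at which the excess first reaches $k$ has predicate $r_{\sigma_{n+1-k}}$. There are at most $|q|$ such $\sigma$.

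So at most $(|D|+|q|)2^n$ pairs have an exceptional component. Let neither $\sigma$ nor $p$ be exceptional, and let $\mathcal I$ be the chase of $D$ with $\mathcal G$. An element of $\mathcal I$ outside $V$ has only those labels $E_i^b$ that are asserted in $D$, and it never has both $E_i^0$ and $E_i^1$. Hence every element that satisfies $E_1^{p_1}\sqcap\dots\sqcap E_n^{p_n}$ is in $V$.

Form $\mathcal I'$ by attaching, for every $i$ and every element $d$ in $A_i^0$ or $A_i^1$, a fresh path from $d$ with edges $t_i,r_{\sigma_1},\dots,r_{\sigma_n}$. Label its last node with $E_1^{p_1},\dots,E_n^{p_n}$, and leave its other fresh nodes unlabelled.

We claim that $\mathcal I'\models\mathcal T_{\sigma,p}$. Only the last axiom needs an argument. Let $d$ satisfy $\exists t_i.F_{\sigma,p}$ for all $i$. If one of the witnessing paths ends in $\mathcal I$, then it lies in $\mathcal I$ and ends in $V$. So $d$ is in $V$, and hence in $Z$. Otherwise all of them are fresh paths attached to $d$. Then $d$ satisfies some $C_c$, and it is in $Z$ because $\mathcal I\models\mathcal G$.

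Thus, if $(\mathcal T_{\sigma,p},D)\models q$, then $q$ has a match in $\mathcal I'$. Consider a connected component $K$ of the variables that are sent to fresh nodes. It is sent into a single fresh path, attached to some $d$ by some $t_i$.

If no variable of $K$ is sent to the last node, we redirect $K$ to a path with the same edges in the tree of $N$-elements below $d$.

Otherwise let $y\in K$ be sent to the last node. The walk fixed for $y$ cannot exist, since it would stay on the fresh path and make $\sigma$ exceptional. So no variable of $K$ is sent to the first fresh node, and $K$ is a connected component of $q$ without constants. We redirect it to a path of elements of $V$, which starts at a $u$-successor of $d$.

This yields a match in $\mathcal I$, so $(\mathcal G,D)\models q$. ❑

**Proof of Lemma 8.** Let $\mathcal H$ be equivalent to $\mathcal G$. For $c\in\{0,1\}^n$, let $\mathcal I_c$ be the chase of $\{A_i^{c_i}(a)\mid 1\le i\le n\}$ with $\mathcal T_0$. The constant $a$ is not in $Z$, so $\mathcal I_c$ violates $\mathcal G$. Choose a rule of $\mathcal H$ and a homomorphism $g_c$ from its body to $\mathcal I_c$ that does not extend to the head.

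Fix a rule $\rho\in\mathcal H$, and let $Q$ be the set of those $c$ for which it was chosen. We show that $|Q|$ is at most the number of head atoms of $\rho$. We may assume $Q\neq\emptyset$.

The product $\prod_{c\in Q}\mathcal I_c$ is a model of $\mathcal T_0$. Add $Z$ to every element that satisfies some $C_e$. Since $Z$ occurs on no left-hand side, the result $\mathcal M$ is a model of $\mathcal G$, and hence of $\rho$. So $(g_c)_{c\in Q}$ extends to a homomorphism from the head of $\rho$ to $\mathcal M$.

For $c\ne e$, every element of $\mathcal I_c$ that satisfies $C_e$ is in $V$, and therefore in $Z$. Thus each atom of $\mathcal M$ is preserved by all but at most one of the projections. If $|Q|$ exceeded the number of head atoms, some projection would map the entire head into $\mathcal I_c$ and extend $g_c$. This is impossible. Summing over $\rho$ proves the lemma. ❑

**Proof of Theorem 3.** Suppose that such an algorithm exists, and run it on the signature above for large $n$. Answer membership queries according to $\mathcal G$.

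All targets $\mathcal T_{\sigma,p}$ have the same size, which is polynomial in $n$. A hypothesis $\mathcal H$ that respects the algorithm's size bound is therefore not equivalent to $\mathcal G$, by Lemma 8. Return, as an example, an axiom of $\mathcal G$ not entailed by $\mathcal H$, or a rule of $\mathcal H$ not entailed by $\mathcal G$. The sizes of these counterexamples are bounded by a fixed polynomial in $n$. Hence so is the total size of the queries that the algorithm may ask.

Stop the run as soon as the algorithm halts or attempts a query that exceeds one of its bounds. By Lemma 7, the answers given so far are correct for all but $\mathrm{poly}(n)\cdot 2^n$ of the $4^n$ targets. For large $n$, at least two inequivalent targets remain. On one of them the algorithm exceeds its bounds or gives a wrong output, which is a contradiction. ❑
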